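# A Short Convergence Proof for a Safeguarded BFGS Gradient Sampling Algorithm, with Counterexamples to the Original Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the global convergence theorem for the BFGS gradient sampling algorithm of Curtis and Que. The theorem is false as stated: on $f(x)=\cos x$, the algorithm can converge deterministically to a nonstationary point. We prove its entire conclusion after three corrections. The set on which gradients are evaluated has full measure, the inverse Hessian approximations are safeguarded, and the sample is completely renewed on an infinite, arbitrarily sparse schedule. Examples show that none of the three can simply be omitted. The proof replaces the usual approximation lemmas and case distinctions of gradient sampling theory with one counting argument. It applies to every locally Lipschitz objective, with no continuity assumption on the gradient.

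**Keywords** nonsmooth optimization, gradient sampling, quasi-Newton methods, global convergence, sample compression

**Mathematics Subject Classification** 65K05 · 90C26 · 90C30 · 90C53

## 1 Introduction

Curtis and Que [8] combine the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method with adaptive gradient sampling (GS). Their main result [8, Theorem 3.1] concerns a locally Lipschitz function $f$ that is continuously differentiable on an open dense set $\mathcal D$. For a sufficiently small curvature threshold, it asserts the following about the iterates $x_k$ and the sampling radii $\epsilon_k$.

> **(C)** With probability one, a run either stops at a stationary point or is infinite and has one of two properties: (i) $f(x_k)\to-\infty$; (ii) $\epsilon_k\to0$ and all cluster points of $\{x_k\}$ are stationary.

This assertion cannot be proved under the stated hypotheses, because it is false. We prove (C) for locally Lipschitz $f$ after three corrections.

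1. **The set $\mathcal D$ has full measure.** Burke et al. [2] observed that GS proofs need this. We do not need $\mathcal D$ to be open or $\nabla f$ to be continuous on it.
2. **The matrices are safeguarded.** Their eigenvalues are kept in a fixed positive interval, a standard device [2, §4.4]. The proof uses only a weaker condition along the computed directions, so it also covers the unsafeguarded runs that satisfy that condition.
3. **The sample is occasionally renewed.** In [8], the number of new sample points is a free choice. We require it to be at least the sample size threshold on an infinite set of iterations, which may be arbitrarily sparse.

For each correction, we give an example in which the other two are in force and (C) fails.

The GS method is due to Burke, Lewis, and Overton [3], and adaptive sampling was introduced in [7]. The simplest earlier analysis that we know is Kiwiel's [11], which the proofs in [1, 6, 8] follow. It shows that the iterates converge if the radius stalls, and it distinguishes two cases according to whether the limit is $\epsilon$-stationary. It then combines a lemma on approximate least-norm elements, a construction of good sample sets near the limit, and Lebourg's mean value theorem. The good sets depend on the limit, which is random. Boskos, Cortés, and Martínez [1] add a countable covering argument to account for this, and they extend the theory to a class of subsmooth functions.

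Our proof needs neither the case distinction nor any of those four tools. We measure the fraction of the sampling ball on which the computed direction violates the predicted descent inequality. This fraction is small with a probability that is bounded below independently of the function, the iterate, the radius, and the matrix. The remainder of the convergence argument is deterministic.

The count behind this bound is the sample compression argument of Littlestone and Warmuth (see [10]), which also underlies the scenario approach of Calafiore and Campi [4]. We are not aware of an earlier use of it for GS. The summability estimates, and the idea of using them to confine the iterates near a nonstationary cluster point, are Kiwiel's [11].

We describe the algorithm in §2, prove the corrected theorem in §3, and give the counterexamples in §4. No lemma from the GS literature is assumed.

### Notation and definitions

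We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbb B_\epsilon(x)$ for the closed ball of radius $\epsilon$ about $x$, and $\operatorname{vol}$ for Lebesgue measure. For a symmetric positive definite matrix $W$, written $W\succ0$, let $\|v\|_W^2:=v^TWv$. For a finite nonempty set $S\subset\mathbb R^n$, let $P_W(S)$ be the point of $\operatorname{conv}S$ with least $W$-norm. A point $g\in\operatorname{conv}S$ equals $P_W(S)$ if and only if

$$v^TWg\ge\|g\|_W^2\quad\text{for all }v\in S.\tag{1.1}$$

If $f$ is locally Lipschitz and is differentiable on a set $\mathcal D$ of full measure, then its Clarke subdifferential satisfies [5, Theorem 2.5.1]

$$\partial f(x)=\bigcap_{\rho>0}\operatorname{cl}\operatorname{conv}\nabla f(\mathbb B_\rho(x)\cap\mathcal D).\tag{1.2}$$

We call $x$ stationary if $0\in\partial f(x)$.

## 2 Algorithm Description

Throughout §2 and §3 we make the following assumption.

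**Assumption 2.1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and $\mathcal D$ is a Borel set of full measure on which $f$ is differentiable.*

By Rademacher's theorem, every locally Lipschitz function has such a set.

The algorithm has real parameters

$$\nu,\xi>0,\quad \psi,\gamma\in(0,1),\quad 0<\underline\eta<\overline\eta<1,\quad 0<\underline\alpha\le\overline\alpha,\quad 0<\underline\mu<1<\overline\mu,\quad 0<\underline w\le\overline w,$$

and integer parameters $0\le\underline J\le\overline J$, $J\ge0$, $m\ge0$, and $p\ge n+1$. Apart from Assumption 2.3 and the safeguard at the end of §2.4, the method below is that of [8].

### 2.1 Main algorithm

Iteration $k$ uses a finite sample set $X_k\subset\mathbb B_{\epsilon_k}(x_k)\cap\mathcal D$ that contains $x_k$. Put $p_k:=|X_k|-1$.

**Algorithm 1** Given $x_0\in\mathcal D$, $W_0\succ0$, and $\epsilon_0>0$, let $X_0=\{x_0\}$. For $k=0,1,\dots$:

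1. Stop if $\nabla f(x_k)=0$.
2. Set $g_k=P_{W_k}(\nabla f(X_k))$, $d_k=-W_kg_k$, and $\sigma_k=\|g_k\|_{W_k}$.
3. Find a step size $\alpha_k$ and a point $x_{k+1}$ as in §2.2.
4. Set $\epsilon_{k+1}=\psi\epsilon_k$ if
$$\xi\|d_k\|\le\sigma_k\le\nu\epsilon_k\quad\text{and}\quad\alpha_k>0,\tag{2.1}$$
and set $\epsilon_{k+1}=\epsilon_k$ otherwise.
5. Form $X_{k+1}$ as in §2.3 and $W_{k+1}$ as in §2.4.

We call iteration $k$ *regular* if $\xi\|d_k\|\le\sigma_k$ and $\alpha_k\ge\underline\alpha$.

### 2.2 Line search

The Armijo and curvature conditions for a trial step $\alpha$ are

$$f(x_k)-f(x_k+\alpha d_k)>\underline\eta\alpha\sigma_k^2,\tag{2.2}$$

$$v^Td_k\ge\overline\eta\,\nabla f(x_k)^Td_k,\tag{2.3}$$

where $v$ is a selected element of $\partial f(x_k+\alpha d_k)$. If $d_k=0$, then $\alpha_k=\gamma\overline\alpha$. Otherwise the search starts from $(l,u,\alpha)=(0,\overline\alpha,\gamma\overline\alpha)$ and repeats the following for $j=0,1,\dots$:

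1. If $p_k<p$ and $j>\overline J$, return $\alpha_k=0$.
2. If $j>\underline J$, set $l=0$.
3. If (2.2) holds, and either (2.3) holds or $j>\underline J$, return $\alpha_k=\alpha$.
4. Set $u=\alpha$ if (2.2) fails, and $l=\alpha$ if it holds. Then set $\alpha=(1-\gamma)l+\gamma u$.

If $\alpha_kd_k=0$, then $x_{k+1}=x_k$. Otherwise the candidates for $x_{k+1}$ are $x_k+\alpha_kd_k$, followed by uniform draws from the balls about that point with radii $\min\{\alpha_k,\epsilon_k\}/j$, $j=1,2,\dots$. (The counter in [8] starts at $0$, where this radius is undefined.) The algorithm accepts the first candidate $x\in\mathcal D$ with

$$f(x_k)-f(x)\ge\underline\eta\alpha_k\sigma_k^2,\qquad\|x_k+\alpha_kd_k-x\|\le\min\{\alpha_k,\epsilon_k\}\|d_k\|.\tag{2.4}$$

If $\alpha_k$ satisfied (2.3), then the first $J+1$ candidates must also satisfy (2.3) with $v=\nabla f(x)$.

**Lemma 2.2** *Suppose that Step 3 of Algorithm 1 is reached with $W_k\succ0$.*

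*(a) The line search ends, and $\alpha_k>0$ if $p_k=p$.*

*(b) With probability one, a point $x_{k+1}\in\mathcal D$ is found. It satisfies*
$$f(x_k)-f(x_{k+1})\ge\underline\eta\alpha_k\sigma_k^2,\qquad\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|.\tag{2.5}$$

*(c) If $0<\alpha_k<a\le\gamma\overline\alpha$, then (2.2) fails for some $\alpha\in[a,a/\gamma]$.*

*Proof* All parts are immediate if $d_k=0$. Otherwise (1.1) gives $\nabla f(x_k)^Td_k\le-\sigma_k^2<0$, so (2.2) holds for all small $\alpha>0$. Once $j>\underline J$, each rejection multiplies $\alpha$ by $\gamma$. This proves (a).

If $\alpha_k>0$, then the strict inequality (2.2) implies that (2.4) holds on a neighborhood of $x_k+\alpha_kd_k$. The random candidates converge to that point and almost surely lie in $\mathcal D$, so one is accepted. Now (2.4) implies (2.5), which is trivial when $\alpha_k=0$.

For (c), the trial steps start at $\gamma\overline\alpha$. A trial step $\alpha$ is followed by a smaller one only if (2.2) fails, and the next one is always at least $\gamma\alpha$. Take the trial step that precedes the first one below $a$. □

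### 2.3 Sample point generation

After a regular iteration, $X_{k+1}=\{x_{k+1}\}$. After any other iteration, $X_{k+1}$ is obtained from $X_k$ as follows:

1. Remove the points outside $\mathbb B_{\epsilon_{k+1}}(x_{k+1})$.
2. Add $x_{k+1}$, and then add $\overline p_{k+1}\ge1$ independent uniform points of that ball. Redraw these points in the null event that one lies outside $\mathcal D$.
3. Delete points other than $x_{k+1}$, in order of entry, until at most $p+1$ points remain.

The number $\overline p_{k+1}$ and the scalar $w_k$ in §2.4 are free choices. They may depend measurably on anything computed before the new points are drawn.

**Assumption 2.3** *There is an infinite set $\mathcal K$ of positive integers, fixed before the run, such that $\overline p_k\ge p$ for all $k\in\mathcal K$.*

Thus, if $k\in\mathcal K$ and iteration $k-1$ is not regular, then $X_k$ consists of $x_k$ and $p$ newly drawn points. One may take $\overline p_k=1$ outside $\mathcal K$, and regular iterations never trigger sampling.

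### 2.4 Hessian approximation strategy

Let $W\succ0$ and $s,t\ne0$. Put $r=\delta s+(1-\delta)Wt$, where $\delta$ is the largest number in $(0,1]$ for which $r^Tt\ge\underline\mu\,t^TWt$. The damped update of $W$ by $(s,t)$ is

$$W^+=\Big(I-\frac{rt^T}{r^Tt}\Big)W\Big(I-\frac{tr^T}{r^Tt}\Big)+\frac{rr^T}{r^Tt}.\tag{2.6}$$

Let $s_k=x_{k+1}-x_k$ and $t_k=\nabla f(x_{k+1})-\nabla f(x_k)$. The matrix $W_{k+1}$ is given by the first applicable rule below.

- If $s_k=0$ or $t_k=0$, it is $W_k$.
- If iteration $k$ is regular, it is the damped update of $W_k$ by $(s_k,t_k)$.
- Otherwise it is the *limited memory matrix*. This is obtained from $w_kI$, where $w_k\in[\underline w,\overline w]$, by successive damped updates with the last $\min\{m,k+1\}$ pairs $(s_j,t_j)$. An update is skipped unless

$$s\ne0,\qquad t\ne0,\qquad\max\{\|r\|^2,\|t\|^2\}\le\overline\mu\,r^Tt.\tag{2.7}$$

In every case, $W_{k+1}$ is determined before the new points of $X_{k+1}$ are drawn.

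Let $\lambda:=(\underline w^{-1}+m\overline\mu)^{-1}$, and let $\Lambda$ be the result of applying $\theta\mapsto2(1+\overline\mu^2)\theta+\overline\mu$ to $\overline w$ a total of $m$ times. The next lemma reproves the bounds in [8, Lemma 2.8].

**Lemma 2.4** *Every $W_k$ is positive definite, and every limited memory matrix has its eigenvalues in $[\lambda,\Lambda]$.*

*Proof* Damping gives $r^Tt>0$, so both terms of (2.6) are positive semidefinite. For $v\ne0$, the second contributes positively to $v^TW^+v$ if $r^Tv\ne0$, and the first does so if $r^Tv=0$. Thus $W^+\succ0$. With $H=W^{-1}$, the usual BFGS identity [12, Chapter 6] is

$$(W^+)^{-1}=H-\frac{Hrr^TH}{r^THr}+\frac{tt^T}{r^Tt}.$$

Under (2.7), this identity and (2.6) give

$$\|(W^+)^{-1}\|\le\|W^{-1}\|+\overline\mu,\qquad\|W^+\|\le(1+\overline\mu)^2\|W\|+\overline\mu\le2(1+\overline\mu^2)\|W\|+\overline\mu.$$

Apply these inequalities at most $m$ times. □

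**Safeguard.** Take $\xi^2\Lambda\le1$, fix $\kappa\in(0,\sqrt\lambda]$, and choose $W_0$ with eigenvalues in $[\kappa^2,\xi^{-2}]$. Whenever the update in a regular iteration has an eigenvalue outside this interval, use the limited memory matrix instead.

The restriction in [8, (3.1)] is $\xi\le1/\Lambda$. It implies $\xi^2\Lambda\le1$ whenever $\Lambda\ge1$, and in particular whenever $m\ge1$.

## 3 Global Convergence Analysis

We prove the following corrected form of [8, Theorem 3.1].

**Theorem 3.1** *Under Assumptions 2.1 and 2.3, Algorithm 1 has the following properties with probability one, whether or not the safeguard is used. The run either stops at a stationary point or is infinite. If it is infinite and, for some $\kappa>0$,*

$$\sigma_k\ge\max\{\xi\|d_k\|,\ \kappa\|g_k\|\}\quad\text{for all large }k,\tag{3.1}$$

*then either $f(x_k)\to-\infty$, or $\epsilon_k\to0$ and all cluster points of $\{x_k\}$ are stationary.*

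*With the safeguard, every infinite run satisfies (3.1), so (C) holds.*

The probabilistic core is a single lemma. Define

$$A_k:=\{z\in\mathbb B_{\epsilon_k}(x_k)\cap\mathcal D:\nabla f(z)^Td_k>-\sigma_k^2\},\qquad V_k:=\frac{\operatorname{vol}A_k}{\operatorname{vol}\mathbb B_{\epsilon_k}(x_k)}.$$

**Lemma 3.2** *Under Assumptions 2.1 and 2.3, with probability one, an infinite run with only finitely many regular iterations satisfies $\liminf_{k\in\mathcal K}V_k=0$.*

*Proof* Fix $\delta\in(0,1)$, and choose $N>p$ with $\binom Np(1-\delta)^{N-p}\le\frac12$. Let $k\in\mathcal K$, suppose that iteration $k-1$ is reached and is not regular, and condition on the history before the new points of $X_k$ are drawn. This fixes $x_k$, $\epsilon_k$, and $W_k$.

For the purpose of analysis, draw $N$ independent uniform points $z_1,\dots,z_N$ from $\mathbb B_{\epsilon_k}(x_k)$. For each set $S$ of $p$ indices, let $g_S,A_S,V_S$ be the values of $g_k,A_k,V_k$ produced by the sample $\{x_k\}\cup\{z_i:i\in S\}$. Each $V_S$ has the same conditional distribution as $V_k$.

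Let $g=P_{W_k}(\nabla f(\{x_k,z_1,\dots,z_N\}))$. By Carathéodory's theorem, $g$ is a convex combination of at most $n+1\le p$ of these gradients. Hence $g=g_S$ for some $S$, and by (1.1) the corresponding set $A_S$ contains none of the $z_i$.

For a fixed $S$, the other $N-p$ points all miss $A_S$ with probability $\mathbb E[(1-V_S)^{N-p}]$. The union bound therefore gives

$$1\le\binom Np\,\mathbb E\big[(1-V_k)^{N-p}\big]\le\binom Np\,\mathbb P(V_k\le\delta)+\frac12.$$

Thus $V_k\le\delta$ with conditional probability at least $c:=\frac12\binom Np^{-1}$, whatever the history.

Set $V_k'=V_k$ if this draw takes place, and $V_k'=0$ otherwise. By successive conditioning, the probability that $V_k'>\delta$ at $M$ given indices of $\mathcal K$ is at most $(1-c)^M$. So, almost surely, $V_k'\le\delta$ for infinitely many $k\in\mathcal K$. Apply this with $\delta=1/2,1/3,\dots$. □

*Proof (Theorem 3.1)* By Lemmas 2.2 and 2.4, almost surely every subroutine call ends. A point at which Step 1 stops is stationary by (1.2). With the safeguard, Lemma 2.4 places the eigenvalues of every $W_k$ in $[\kappa^2,\xi^{-2}]$, which gives (3.1).

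Now fix an infinite run that satisfies (3.1) and the conclusion of Lemma 3.2. Suppose that the nonincreasing sequence $f(x_k)$ is bounded below. Then (2.5) and the eventual inequality $\xi\|d_k\|\le\sigma_k$ give

$$\sum_k\alpha_k\sigma_k^2<\infty,\qquad\sum_k\sigma_k\|x_{k+1}-x_k\|<\infty.\tag{3.2}$$

*The radius tends to zero.* Otherwise $\epsilon_k=\epsilon>0$ for all large $k$. For large $k$ the test (2.1) then fails, so either $\alpha_k=0$ or $\sigma_k>\nu\epsilon$. By (3.2), $\alpha_k\to0$ and $x_k$ converges to some $\bar x$. In particular, only finitely many iterations are regular. For large $k\in\mathcal K$ we thus have $p_k=p$, and hence $\alpha_k>0$ and $\sigma_k>\nu\epsilon$.

The vectors $g_k$ are bounded because $f$ is locally Lipschitz. Since

$$\xi^2\|d_k\|^2\le\sigma_k^2=-g_k^Td_k\le\|g_k\|\|d_k\|$$

for large $k$, both $d_k$ and $\sigma_k$ are bounded. By Lemma 3.2, there is a subsequence of $\mathcal K$ along which

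$$V_k\to0,\qquad d_k\to d,\qquad\sigma_k\to\sigma\ge\nu\epsilon.$$

Any $z\in\mathcal D$ with $\|z-\bar x\|<\epsilon$ and $\nabla f(z)^Td>-\sigma^2$ belongs to $A_k$ for all large $k$ in this subsequence. By Fatou's lemma, these points form a null set. Hence $\nabla f^Td\le-\sigma^2$ almost everywhere in $\mathbb B_\epsilon(\bar x)$, and so

$$f(\bar x)-f(\bar x+\alpha d)\ge\alpha\sigma^2\quad\text{whenever }\alpha>0\text{ and }\alpha\|d\|<\epsilon.\tag{3.3}$$

Indeed, by Fubini's theorem, for almost every $y$ near $\bar x$ the gradient inequality holds at $y+\tau d$ for almost every $\tau\in[0,\alpha]$. Integrate in $\tau$ and let $y\to\bar x$.

Choose $a\in(0,\gamma\overline\alpha]$ with $a\|d\|/\gamma<\epsilon$. By Lemma 2.2(c), for each large $k$ in the subsequence, (2.2) fails at some step in $[a,a/\gamma]$. A cluster point $\alpha$ of these steps satisfies

$$f(\bar x)-f(\bar x+\alpha d)\le\underline\eta\alpha\sigma^2<\alpha\sigma^2,$$

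contradicting (3.3). Therefore $\epsilon_k\to0$.

*Cluster points are stationary.* Suppose that $\bar x$ is a nonstationary cluster point. By (1.2), there are $\rho,b>0$ such that every element of $\operatorname{conv}\nabla f(\mathbb B_{2\rho}(\bar x)\cap\mathcal D)$ has norm at least $b$. Since $\epsilon_k\to0$, condition (3.1) shows that, for all large $k$,

$$x_k\in\mathbb B_\rho(\bar x)\quad\Longrightarrow\quad\sigma_k\ge\kappa b>\nu\epsilon_k.\tag{3.4}$$

By (3.2), the steps that start in $\mathbb B_\rho(\bar x)$ have finite total length. The sequence visits $\mathbb B_{\rho/2}(\bar x)$ at a time when less than $\rho/2$ of this length remains, and after that it cannot leave $\mathbb B_\rho(\bar x)$. By (3.4), the test (2.1) then fails for all large $k$. This contradicts $\epsilon_k\to0$. □

The theorem also recovers part of (C) for the original matrix update, without assuming (3.1).

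**Corollary 3.3** *Let Assumptions 2.1 and 2.3 hold, let $\xi^2\Lambda\le1$, and omit the safeguard. With probability one, if the run is infinite, $f(x_k)$ is bounded below, and $\nabla f(x_k)$ is not eventually constant, then $\epsilon_k\to0$. If, in addition, only finitely many iterations are regular, then all cluster points are stationary.*

*Proof* If infinitely many iterations are regular, then (2.5) gives $\sigma_k\to0$ along them. If the radius were eventually constant, all late regular iterations would satisfy (2.1), a contradiction.

Otherwise, $t_k\ne0$ (and so $s_k\neq0$) for some $k$ beyond all regular iterations. Every subsequent matrix is a limited memory matrix. Lemma 2.4 then gives (3.1), and Theorem 3.1 applies. □

## 4 Counterexamples

Each example satisfies all hypotheses of [8, Theorem 3.1]. We take $W_0=I$, $\epsilon_0=0.1$, and any $\xi\le1/\Lambda$. Unless stated otherwise, the remaining parameters are those of [8, Table 4.1]. In particular, $\Lambda>1$ and

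$$\nu=\overline\alpha=1,\quad\gamma=\tfrac12,\quad\underline\alpha=10^{-4},\quad\underline J=5,\quad\overline J=10,\quad\underline\mu=\tfrac15.$$

### 4.1 Failure without the safeguard

Undamped BFGS is known to fail on carefully constructed functions [9, 13]. Here the damping permits a much simpler failure.

**Proposition 4.1** *Let $f(x)=\cos x$, $\mathcal D=\mathbb R$, and $x_0=1/4$. Without the safeguard, and for every choice of $\{\overline p_k\}$, Algorithm 1 converges deterministically to a nonstationary point.*

*Proof* We show by induction that

$$X_k=\{x_k\},\qquad W_k=5^{-k},\qquad\tfrac14\le x_k\le\tfrac14\prod_{i=0}^{k-1}(1+5^{-i}).$$

These relations give $0<d_k=5^{-k}\sin x_k\le5^{-k}x_k$, so $x_k+d_k\le\frac14e^{5/4}<1$. On $(0,1]$, the function $f$ is decreasing and strictly concave. Every trial step therefore satisfies (2.2) and violates (2.3).

The trial steps are $1-2^{-j-1}$, and at $j=6$ the search returns $\alpha_k=127/128$. The point $x_k+\alpha_kd_k$ is accepted without perturbation. Since $W_k\le1$ and $\xi<1$, the iteration is regular, so $X_{k+1}=\{x_{k+1}\}$.

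As $s_kt_k<0$, damping gives $rt_k=\underline\mu W_kt_k^2$. In one dimension, (2.6) reads $W_{k+1}=r/t_k=W_k/5$. This completes the induction.

Hence $x_k$ increases to some $\bar x\in[1/4,1)$, where $f'(\bar x)=-\sin\bar x\ne0$. □

Here $\sigma_k\to0$ only because $W_k\to0$. The last step of the proof in [8] infers stationarity from the smallness of $\sigma_k$, but regular iterations supply no lower bound on $W_k$.

### 4.2 Failure without renewal of the sample

Former iterates occupy places in the sample set, and they can leave too few places for random points.

**Proposition 4.2** *Let $n=4$, $p=5$, and $\overline p_k=1$ for all $k$. There are a convex piecewise linear function, an open set $\mathcal D$ of full measure on which it is smooth, and a starting point for which the following has positive probability, with or without the safeguard: the run is infinite, and $f(x_k)>0$, $W_k=I$, and $\epsilon_k=\epsilon_0$ for all $k$.*

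*Proof* Write $x=(x^1,\dots,x^4)$, put $x^5:=0$, and define

$$y_i(x)=x^i-x^{i+1},\qquad f(x)=x^1+5\max\{0,-y_1(x),\dots,-y_4(x)\}.$$

Let $C_0,\dots,C_4$ be the open cones on which the respective terms are the unique maximum, and let $\mathcal D$ be their union. The gradients on these cones are $v_0=e_1$ and $v_i=e_1+5(e_{i+1}-e_i)$, where $e_1,\dots,e_4$ are the coordinate vectors and $e_5:=0$. On $C_0$ we have $f=\sum_iy_i>0$ and $\|x\|\le2f(x)$.

Choose $x_0$ with $i\,y_i(x_0)=4^{-q}/3$ for all $i$, where the integer $q\ge7$ is large enough that $2f(x_0)\le\epsilon_0/2$.

*One iteration.* Suppose that $W_k=I$, that $i\,y_i(x_k)=4^{-q_i}/3$ with integers $q_i\ge q$, and that $X_k$ misses some cone. Let $r\ge1$ be the least index of a missed cone. The vector

$$g=\frac{e_1+\dots+e_r}{r}=v_0+\sum_{i=1}^{r-1}\frac{r-i}{5r}(v_i-v_0)$$

lies in $\operatorname{conv}\{v_0,\dots,v_{r-1}\}$ and satisfies $v_i^Tg=1/r=\|g\|^2$ for $i\ne r$. By (1.1), $g_k=g$. Thus $\sigma_k\ge1/2$, and the radius is not reduced.

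Moving along $-g$ changes only $y_r$, and

$$r\,[f(x_k)-f(x_k-\alpha g)]=\alpha-5\max\{0,\alpha-4^{-q_r}/3\}.$$

The first of the trial steps $1/2,1/4,\dots$ to satisfy (2.2) is $4^{-q_r-1}<\underline\alpha$, and its index exceeds $\overline J$. If $p_k<5$, the step is therefore null. If $p_k=5$, this step is taken without perturbation, since (2.3) fails. It divides $y_r$ by four and stays in $C_0$. In both cases the iteration is not regular and $t_k=0$, so $W_{k+1}=I$.

*A modified process.* For the moment, omit the removal of points outside the ball (Step 1 of §2.3). Let $z_k$ be the random point added to form $X_k$. Condition on the event, of positive probability, that $z_1,\dots,z_5\in C_0\cap\mathbb B_{\epsilon_0/2}(0)$.

The first five steps are null. Each later iteration adds one iterate and one random point and deletes the two oldest points. By induction, only $z_{k-2},z_{k-1},z_k$ can belong to $X_k\setminus C_0$, so some cone is always missed. The modified process thus has the asserted behavior.

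*Comparison with the algorithm.* In the modified process, the coordinates of $x_k$ are positive and nonincreasing. Hence $\|x_l-x_k\|\le\|x_k\|\le2f(x_k)$ for $l\ge k$. Every sampling ball contains $\mathbb B_{\epsilon_0/2}(0)$, which contains all iterates and $z_1,\dots,z_5$. Consequently, each later random point falls in any prescribed cone with conditional probability at least some $c>0$ that is independent of $q$.

For $k\ge6$, let $i$ maximize $y_i(x_k)$, so that $y_i(x_k)\ge f(x_k)/4$. With conditional probability at least $c^3$, the points $z_k,z_{k+1},z_{k+2}$ produce $r=i$ in iteration $k+2$. In that event, $f(x_{k+3})\le\frac{13}{16}f(x_k)$. Therefore

$$\mathbb Ef(x_{k+3})\le\big(1-\tfrac3{16}c^3\big)\mathbb Ef(x_k),\qquad\sum_{k\ge6}\mathbb Ef(x_k)\le16f(x_0)/c^3.$$

The point $z_k$ can lie outside a later sampling ball only if $\|z_k-x_k\|>\epsilon_0-2f(x_k)$. This has conditional probability at most $8f(x_k)/\epsilon_0$. The probability that it ever happens is thus at most $128f(x_0)/(c^3\epsilon_0)$, which is less than one for large $q$. When it never happens, the algorithm coincides with the modified process. □

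### 4.3 Failure without full measure

**Proposition 4.3** *There is a Lipschitz function on $\mathbb R$, continuously differentiable on an open dense set $\mathcal D$, for which (C) fails even with the safeguard and Assumption 2.3.*

*Proof* Choose an open dense set $\mathcal D\supset(0,\infty)$ whose intersection with $(-\infty,0)$ has finite measure $M$. Let

$$f(x)=\int_0^x(2\cdot\mathbf 1_{\mathcal D}(\tau)-1)\,d\tau.$$

Then $f\ge-M$ on $\mathbb R$ and $f'=1$ on $\mathcal D$. In every iteration that is reached, $g_k=W_k=\sigma_k=1$. The algorithm never stops in Step 1 and never reduces the radius. □

## 5 Conclusion

The convergence theorem of [8] is false under its stated hypotheses. Its conclusion holds for every locally Lipschitz objective when $\mathcal D$ has full measure, the matrices are safeguarded, and the sample is renewed on an infinite schedule. Beyond elementary properties of the subroutines, the proof consists of one union bound and two deterministic limiting arguments. The examples show that each correction addresses a separate failure, although they do not rule out weaker substitutes for the safeguard or the renewal rule.
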